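\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\BB{{\cal B}}
\def\DD{{\cal D}}
\def\PP{{\cal P}}
\def\R{\mathbb{R}}
\def\hat{\widehat}
\def\Pr{\operatorname{\mathbb{P}}}
\def\Ex{\operatorname{\mathbb{E}}}
\def\NW{\mathrm{NW}}
\def\SE{\mathrm{SE}}
\def\per{\operatorname{per}}

\title{The Likelihood Ratio Ordered Estimator\\ as an Average of Re-Paired Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a bivariate sample of size $n$ together with all samples that arise from it by repeatedly exchanging the responses of two discordant observations. We show that the average of these re-paired samples is approximately the empirical likelihood estimator under likelihood ratio order, and that the maximal likelihood approximately determines their number. In combinatorial terms, the estimator describes the barycenter and the size of a lower interval in the Bruhat order. The error bounds hold for every data set and are sharp up to a logarithmic factor. For typical data, the logarithm of the size is obtained with error $O(n^{1/2}\log^{3/2} n)$. We also show that the estimator extends to a H\"older continuous projection of all copulas onto the totally positive ones. This projection is both the limit of the estimator under misspecification and the limit shape of lower Bruhat intervals.
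\end{abstract}


\section{Introduction}

Consider observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ in $\R\times\R$. \citet{MD} estimate the conditional distributions $Q_x$ of $Y$ given $X=x$ by maximizing the empirical likelihood over all families which increase in likelihood ratio order. They show that this amounts to fitting a joint distribution which is totally positive of order two (TP2). If $X$ takes only two values, the problem reduces to isotonic regression \citep{DKR,WDS}, and the solution consists of averages of the data. In general, the estimator is available only as the solution of a convex program with up to $n^2$ variables. The present paper asks whether it is still an average of something.

There is an elementary candidate. A TP2 distribution favours concordant pairs over discordant ones. So whenever $X_i<X_{i'}$ and $Y_i>Y_{i'}$, exchanging $Y_i$ and $Y_{i'}$ produces a sample which is at least as likely under every TP2 model. Let $\BB$ be the set of all pairings of the covariates with the responses which can be reached by such exchanges, and average the corresponding empirical distributions with equal weights. This recipe involves no optimization. Nevertheless, we prove that it approximately reproduces the estimator, even on the level of conditional distributions and in Hellinger distance. Moreover, for data without ties, the maximal conditional likelihood is approximately $e^{-n}/\#\BB$ on the logarithmic scale.

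The ordering of permutations behind $\BB$ is classical in the theory of rank correlation \citep{YO,Tchen}. In combinatorics it is called the Bruhat order, and $\BB$ is the interval between the identity and the rank permutation $\pi$. \citet{Sj} proved that $\BB$ consists of all rook placements on a skew Ferrers board if and only if $\pi$ avoids four specific patterns. His board is exactly the support $\PP$ which \citet{MD} found for their estimator. For general $\pi$, \citet{HLSS} bound $\#\BB$ from below by the number of regions of a hyperplane arrangement. The mean of $\#\BB$ over all $\pi$ is studied by \citet{HP}, \citet{Bor} and \citet{CM}. We are not aware of an earlier description of a typical element of $\BB$ for general $\pi$.

The link between the two objects is entropy. That maximum entropy matrices describe large combinatorial families is a familiar idea, see \citet{CK} and \citet{Barv}. For permutations, the closest general tool is the large deviation principle of \citet{Tr} and \citet{KKRW}, and we borrow from that theory the device of ranking a random point cloud. The principle determines logarithms of cardinalities up to $o(n)$, and its lower bound requires constraints with macroscopic slack. Here there are about $n^2$ constraints, some of which may be violated by a single misplaced point. Our main technical step is a trimming inequality which creates enough slack in all of them simultaneously. It yields an error bound for every $\pi$, typically of order $n^{1/2}$ up to logarithms, and this order cannot be improved.

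The same inequality shows what the estimator estimates when the model is wrong. \citet{Hu} obtain rates for estimating smooth TP2 densities, and \citet{DM} describe a consistent minimum distance estimator; both assume that the true distribution is TP2. For log-concave densities, misspecification is understood by means of a continuous projection onto the model \citep{DSS,BS}. We construct such a projection for total positivity. It is defined for every copula, including singular ones.

Section~\ref{Sec:Two} introduces the two fits, and Section~\ref{Sec:Comp} compares them. The projection is the subject of Section~\ref{Sec:Lim}. All proofs are collected in the appendix. Throughout, $K$ denotes a universal constant whose value may change from line to line.


\section{Two ways of making a sample more concordant}
\label{Sec:Two}

For a matrix $a=(a_{jk})$ and a set $A$ of index pairs, let $a(A):=\sum_{(j,k)\in A}a_{jk}$ and $|a|:=\sum_{j,k}|a_{jk}|$. We write $\langle a,b\rangle:=\sum_{j,k}a_{jk}b_{jk}$ and apply functions to matrices entrywise. For $a\ge0$ and integers $s,t\ge0$ let
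\[
	S(a) := -\langle a,\log a\rangle
	\quad\text{and}\quad
	H_a(s,t) := \sum_{j\le s,\,k\le t}a_{jk},
\]
where $0\log 0:=0$. By a \emph{quadrant} we mean one of the sets
\[
	\NW(s,t) := \{(j,k): j\le s,\ k>t\}, \qquad \SE(s,t) := \{(j,k): j>s,\ k\le t\}.
\]
For nonnegative matrices, $a\succeq w$ means that $a$ and $w$ have the same row and column sums and $H_a\ge H_w$. Given equal margins, the inequality $H_a(s,t)\ge H_w(s,t)$ is equivalent to $a(V)\le w(V)$, for either of the two quadrants $V$ at $(s,t)$.

\subsection{The empirical likelihood fit}

Let $w\in[0,\infty)^{\ell\times m}$ have positive row and column sums, for instance the contingency table of the data. A matrix $a\ge0$ is TP2 if $a_{j_1k_2}a_{j_2k_1}\le a_{j_1k_1}a_{j_2k_2}$ whenever $j_1<j_2$ and $k_1<k_2$. Let $\PP$ be the set of all $(j,k)$ such that $w$ has positive mass on both $\NW(j,k-1)$ and $\SE(j-1,k)$. Let $\Theta$ be the cone of all $\theta\in\R^{\PP}$ with
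\[
	\theta_{st}+\theta_{s+1,t+1}-\theta_{s,t+1}-\theta_{s+1,t}\ \ge\ 0
\]
whenever these four index pairs belong to $\PP$.

We use the following facts from \citet[Lemma~3.1 and Theorem~3.2]{MD}. The function $a\mapsto\langle w,\log a\rangle-|a|$ has a unique maximizer $\hat w$ among all TP2 matrices. It is positive precisely on $\PP$, and $\log\hat w$ minimizes $\sum_{(j,k)\in\PP}(e^{\theta_{jk}}-w_{jk}\theta_{jk})$ over $\Theta$. Their proofs do not use that the weights are integers. For a contingency table, $\hat w/n$ is their estimator of the joint distribution.

The next lemma is an instance of the duality between likelihood and entropy, cf.\ \citet{Cs} and \citet{LUZ}.

\begin{Lemma}
\label{Lem:Dual}
We have $\hat w\succeq w$, and every $a\succeq w$ satisfies
\[
	\langle a,\log\hat w\rangle\ \ge\ \langle w,\log\hat w\rangle\ =\ -S(\hat w)
\]
and
\begin{equation}
\label{eq:Pinsker}
	|a-\hat w|^2\ \le\ 2|w|\bigl(S(\hat w)-S(a)\bigr).
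\end{equation}
In particular, $\hat w$ is the unique maximizer of $S$ on $\{a: a\succeq w\}$.
\end{Lemma}

\subsection{Reduction to permutations}

Let $\DD_n$ be the set of doubly stochastic $n\times n$ matrices. A permutation $\sigma$ of $\{1,\ldots,n\}$ is identified with the matrix $(1_{[\sigma(j)=k]})_{j,k}\in\DD_n$. The rank permutation $\pi$ of the data maps the rank of $X_i$ to the rank of $Y_i$. Ties are broken discordantly: tied covariates are ranked by decreasing response, and then tied responses are ranked by decreasing covariate rank. By the next lemma, the estimator for the original table can be read off from $\hat\pi$.

\begin{Lemma}
\label{Lem:Ties}
Let the rows and the columns of $v\in\DD_n$ be partitioned into intervals, and let $w$ be the table of block sums of $v$. Suppose that either
\textup{(i)} $v$ is constant on each block, or
\textup{(ii)} $v$ is a permutation which decreases on each row interval and whose inverse decreases on each column interval.
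Then $\hat v$ is constant on each block, and its table of block sums is $\hat w$. In case \textup{(ii)}, a matrix $a\in\DD_n$ satisfies $a\succeq v$ if and only if its table $b$ of block sums satisfies $b\succeq w$.
\end{Lemma}

Thus it suffices to study permutations. Row $j$ of $\hat\pi$ is the estimated distribution of the response rank at the $j$-th smallest covariate, and
\[
	\hat L(\pi) := \sum_{j=1}^n\log\hat\pi_{j\pi(j)} = -S(\hat\pi)
\]
is the maximal conditional log-likelihood of the ranked data.

\subsection{The average of all re-pairings}

Let $\BB(\pi)$ be the set of all permutations $\sigma\succeq\pi$. By the standard criterion for the Bruhat order \citep[Theorem~2.1.5]{BB}, these are the permutations which can be reached from $\pi$ by exchanging inverted pairs. The second fit is
\[
	\bar\pi := \frac{1}{\#\BB(\pi)}\sum_{\sigma\in\BB(\pi)}\sigma\ \in\ \DD_n .
\]
For $\pi=231$, the two fits coincide and have rows $(\frac12,\frac12,0)$, $(\frac14,\frac14,\frac12)$ and $(\frac14,\frac14,\frac12)$. They do not coincide in general. For $\pi=4231$, the only nontrivial constraint is $H_\sigma(2,2)\ge1$, and one finds $\hat\pi_{11}=1/4$ but $\bar\pi_{11}=3/10$.


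\section{Comparison of the two fits}
\label{Sec:Comp}

\subsection{Averaging and counting}

Our error bounds involve the crossing numbers of a matrix $w\in\DD_n$,
\[
	c_s(w) := s-H_w(s,s) = w(\NW(s,s)) = w(\SE(s,s)),\qquad 0\le s\le n.
\]
For a permutation, $c_s(\pi)=\#\{j\le s:\pi(j)>s\}$. Define
\[
	\Gamma(w) := \sum_{s=1}^n\frac{1}{\sqrt{1+c_s(w)}}
	\quad\text{and}\quad
	\Gamma^*(w) := \sum_{s=1}^n\frac{\log^{3/2}(e+c_s(w))}{\sqrt{1+c_s(w)}} .
\]
Note that $\sqrt n\le\Gamma(w)\le\Gamma^*(w)\le K\min\bigl(n,\Gamma(w)\log^{3/2}(en)\bigr)$.

\begin{Theorem}
\label{Thm:Main}
Let $\pi$ be any permutation of $\{1,\ldots,n\}$.\\[1ex]
\textbf{(a)} \ The number of re-pairings satisfies
\[
	\bigl|\log\#\BB(\pi)+n+\hat L(\pi)\bigr|\ \le\ K\,\Gamma^*(\pi).
\]
\textbf{(b)} \ Their average satisfies
\[
	\sum_{j,k=1}^n\Bigl(\sqrt{\bar\pi_{jk}}-\sqrt{\hat\pi_{jk}}\Bigr)^2\ \le\ K\,\Gamma^*(\pi).
\]
\textbf{(c)} \ If $\sigma$ is uniformly distributed on $\BB(\pi)$, then for any set $A$ of index pairs and $x>0$,
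\[
	\Pr\bigl(|\sigma(A)-\hat\pi(A)|\ge x\bigr)\ \le\ 2\exp\bigl(K\,\Gamma^*(\pi)-x^2/(4n)\bigr).
\]
\end{Theorem}

The bound $\Gamma^*(\pi)$ is $o(n)$ as soon as all but $o(n)$ of the crossing numbers tend to infinity. Usually it is much smaller. Suppose that the observations are independent and identically distributed, with continuous margins and a copula $C$ such that $u-C(u,u)\ge\eta\min(u,1-u)$ for some $\eta>0$ and all $u\in[0,1]$. The copula need not be TP2. Then $c_s(\pi)\ge\eta\min(s,n-s)-O_p(\sqrt n)$ uniformly in $s$, whence
\[
	\Gamma^*(\pi) = O_p\bigl(n^{1/2}\log^{3/2}n\bigr).
\]
So the squared Hellinger distance between the two fitted conditional distributions, averaged over the $n$ covariates, is $O_p(n^{-1/2}\log^{3/2}n)$.

Part~(a) also has a meaning for rank tests of independence. Statistics such as Kendall's or Spearman's increase with respect to $\succeq$. The permutation p-value of any such statistic is at least $\#\BB(\pi)/n!$, and the indicator of $\BB(\pi)$ attains this value. By part~(a) and Stirling's formula,
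\[
	-\log\bigl(\#\BB(\pi)/n!\bigr) = \hat L(\pi)+n\log n+O(\Gamma^*(\pi)),
\]
and $\hat L(\pi)+n\log n$ is the empirical log-likelihood ratio of total positivity versus independence. Thus the likelihood ratio measures the smallest p-value one could obtain by choosing a monotone rank test after seeing the data.

\subsection{Sharpness}

Apart from the logarithmic factor, the bounds in (a) and (b) are attained, for small as well as large crossing numbers.

\begin{Theorem}
\label{Thm:Sharp}
There exist constants $\kappa>0$ and $h_o$ with the following property. For all integers $h\ge h_o$ and $r\ge1$ there is a permutation $\pi$ of size $n=2rh^2$ with $\Gamma(\pi)\le Krh$ and $\Gamma^*(\pi)\le Krh\log^{3/2}h$ such that the left-hand sides in Theorem~\ref{Thm:Main}\,(a) and (b) are both at least $\kappa rh$.
\end{Theorem}

For $r=1$, both errors are at least of order $\sqrt n$. In the example there are $h$ blocks, each of which may contain at most one point. The estimator has to obey these restrictions only on average, whereas every re-pairing has to obey them exactly.

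\subsection{A single re-pairing}

If a positive fraction of the crossing numbers stays bounded, Theorem~\ref{Thm:Main}\,(c) is uninformative. For distribution functions, however, the argument can be localized, and no condition on the data is needed.

\begin{Theorem}
\label{Thm:Shape}
Let $\pi$ be any permutation of $\{1,\ldots,n\}$, and let $\sigma$ be uniformly distributed on $\BB(\pi)$. With probability at least $1-\exp(-n^{2/3})$,
\[
	n^{-1}\|H_\sigma-H_{\hat\pi}\|_\infty\ \le\ K n^{-1/6}\log(en).
\]
\end{Theorem}

In words, the scatter plot of almost every re-pairing looks like a sample from the estimated TP2 distribution.


\section{Limit shapes and misspecification}
\label{Sec:Lim}

For $w\in\DD_n$ let $C_w$ be the copula with density $nw_{jk}$ on the cell $(\frac{j-1}n,\frac jn]\times(\frac{k-1}n,\frac kn]$. A copula is called TP2 if its cell probabilities form a TP2 matrix for every rectangular grid. Let $I(C)\in[0,\infty]$ be the mutual information of a copula $C$, that is, its relative entropy with respect to Lebesgue measure.

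\begin{Theorem}
\label{Thm:Proj}
There is a unique map $\Pi$ from the set of copulas into itself which is continuous in supremum norm and satisfies $\Pi C_w=C_{\hat w}$ for all $n$ and $w\in\DD_n$. If $\|C-C'\|_\infty\le\epsilon$ with $0<\epsilon\le1$, then
\[
	\|\Pi C-\Pi C'\|_\infty\ \le\ K\epsilon^{1/6}\sqrt{\log(e/\epsilon)} .
\]
The copula $\Pi C$ is TP2, and $\Pi C=C$ if and only if $C$ is TP2. Furthermore, $\Pi C\ge C$, and $I(\Pi C)\le I(C')$ for all copulas $C'\ge C$.
\end{Theorem}

By strict convexity, the last property characterizes $\Pi C$ whenever $I(\Pi C)<\infty$. It cannot serve as a general definition, because all copulas $C'\ge C$ may have infinite mutual information.

\begin{Corollary}
\label{Cor:Lim}
\textbf{(a)} \ Let $\pi_n$ be permutations of size $n$ with $C_{\pi_n}\to C$, and let $\sigma_n$ be uniformly distributed on $\BB(\pi_n)$. Then $C_{\sigma_n}\to\Pi C$ uniformly, almost surely. In particular, the limit shapes of lower Bruhat intervals are precisely the TP2 copulas.\\[1ex]
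\textbf{(b)} \ Let the observations be independent and identically distributed with continuous marginal distribution functions $F,G$ and an arbitrary copula $C$. Then the distribution function $\hat H_n$ of the estimated joint distribution satisfies
\[
	\sup_{x,y}\bigl|\hat H_n(x,y)-(\Pi C)(F(x),G(y))\bigr| = O(n^{-1/12}\log n)\quad\text{almost surely}.
\]
\end{Corollary}

We do not claim that the exponents in Theorems~\ref{Thm:Shape} and~\ref{Thm:Proj} or in the corollary are optimal. We also do not know whether $\Gamma^*$ may be replaced with $\Gamma$ in Theorem~\ref{Thm:Main}.


\appendix

\section{Proofs and auxiliary results}

\subsection{Proofs for Section~\ref{Sec:Two}}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Dual}}]
Let $\theta:=\log\hat w$ on $\PP$ and $\theta:=0$ elsewhere. Optimality over the cone $\Theta$ implies that $\langle\hat w-w,\eta\rangle\ge0$ for all $\eta\in\Theta$, with equality for $\eta=\theta$. The cone contains the indicators of rows and columns with either sign, as well as the indicators of the sets $\{j\le s,k\le t\}$. Hence $\hat w\succeq w$ and $\langle w,\theta\rangle=-S(\hat w)$.

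Now let $a\succeq w$. Each pair outside $\PP$ lies in a quadrant on which $w$ vanishes, so $a$ is supported by $\PP$. Summation by parts yields
\[
	\langle a-w,\theta\rangle = \sum_{s=1}^{\ell-1}\sum_{t=1}^{m-1}(H_a-H_w)(s,t)\,
	\bigl(\theta_{st}+\theta_{s+1,t+1}-\theta_{s,t+1}-\theta_{s+1,t}\bigr).
\]
If $H_a(s,t)>H_w(s,t)$, then $w$ has positive mass on both quadrants at $(s,t)$, so all four index pairs belong to $\PP$. Thus every summand is nonnegative. It follows that $\langle a,\log(a/\hat w)\rangle\le S(\hat w)-S(a)$, and \eqref{eq:Pinsker} is a consequence of Pinsker's inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Ties}}]
Let $a\in\DD_n$ have the table $b$ of block sums. Obviously, $a\succeq v$ implies $b\succeq w$. In case~(i), the converse is true if $a$ is constant on blocks, because then $H_a-H_v$ is bilinear on each block. In case~(ii), the converse is always true. Indeed, for $s$ in a row interval $(s_0,s_1]$,
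\[
	H_a(s,t)\ \ge\ \max\bigl\{H_a(s_0,t),\,H_a(s_1,t)-(s_1-s)\bigr\}
\]
with equality for $a=v$, and the same holds for the columns. So the inequality $H_a\ge H_v$ extends from the corners of the blocks to all $(s,t)$.

By Jensen's inequality, $S(a)\le S(b)+\sum_{\alpha,\beta}b_{\alpha\beta}\log(n_\alpha n'_\beta)$, where $n_\alpha$ and $n'_\beta$ are the lengths of the intervals, with equality if and only if $a$ is constant on blocks. The last sum does not depend on $a$. Now the assertions about $\hat v$ follow from Lemma~\ref{Lem:Dual}.
\end{proof}

\subsection{Spreading, trimming and cutting}

For $w\in\DD_n$, the increments of $H_w$ in either argument lie in $[0,1]$. Hence $|c_{s+1}(w)-c_s(w)|\le1$ and $0\le c_s(w)\le\min(s,n-s)$. We also need that
\begin{equation}
\label{eq:Scont}
	|S(a)-S(b)|\ \le\ 1+2|a-b|\log(en)\qquad\text{for}\ a,b\in[0,1]^{n\times n}.
\end{equation}
This follows from Jensen's inequality, because $\phi(x):=-x\log x$ is concave and satisfies $|\phi(x)-\phi(y)|\le\phi(|x-y|)+|x-y|$ on $[0,1]$.

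The first lemma says that the fit is spread out when the data have large crossing numbers.

\begin{Lemma}
\label{Lem:Spread}
Let $w\in\DD_n$, $q:=\hat w$ and $d_j:=\max(1,c_j(q))$. Then
\[
	q_{jk}\ \le\ \frac1{\max(d_j,d_k)}
	\quad\text{and}\quad
	\sum_{j=1}^n d_j^{-1/2}\ \le\ K\,\Gamma(w).
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Let $V:=\NW(j,k-1)$ if $k\le j$, and $V:=\SE(j-1,k)$ otherwise. In both cases $q(V)\ge c_j(q)$. Since $q$ is TP2, $q_{jk}q_{j'k'}\le q_{jk'}q_{j'k}$ for all $(j',k')\in V$, and summation gives $q_{jk}\,q(V)\le1$. Thus $q_{jk}\le1/d_j$, and by symmetry $q_{jk}\le1/d_k$.

Write $c_s:=c_s(w)$. For fixed $s\ge1$ let $r:=\lfloor c_s/6\rfloor$ and $I_s:=\{s-r,\ldots,s+r\}$. We claim that
\begin{equation}
\label{eq:window}
	\sum_{j\in I_s}d_j^{-1/2}\ \le\ K\sqrt{1+c_s}.
\end{equation}
This is clear if $c_j(q)\ge r$ for all $j\in I_s$. Otherwise, $(H_q-H_w)(u,u)=c_u-c_u(q)>4r$ for some $u\in I_s$, so $H_q>H_w$ on $I_s\times I_s$. Then all $2\times2$ minors of $q$ within $I_s\times I_s$ vanish. For if $q_{j_1k_1}q_{j_2k_2}>q_{j_1k_2}q_{j_2k_1}$ with $j_1<j_2$ and $k_1<k_2$, we could subtract a small constant from the former two entries and add it to the latter two. This would preserve $q\succeq w$ and increase $S(q)$, contradicting Lemma~\ref{Lem:Dual}.

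Let $\eta\ge1$, and suppose that $d_j\le\eta$ for three indices $j_0<j_1<j_2$ in $I_s$. With $A:=(j_0,j_1]$ and $A':=(j_1,j_2]$,
\[
	(\#A-2\eta)^+(\#A'-2\eta)^+\ \le\ q(A\times A)\,q(A'\times A')\ =\ q(A\times A')\,q(A'\times A)\ \le\ \eta^2 ,
\]
so $\min(\#A,\#A')\le3\eta$. Applying this to the first, a median and the last index in $\{j\in I_s:d_j\le\eta\}$ shows that this set has at most $6\eta+2\le8\eta$ elements. Hence the $i$-th smallest of the numbers $d_j$, $j\in I_s$, is at least $i/8$, and \eqref{eq:window} follows.

Finally, divide \eqref{eq:window} by $1+c_s$ and sum over $s$. For given $j$, there are at least $(1+c_j)/8$ indices $s$ with $|s-j|\le c_j/7$. Each of them satisfies $j\in I_s$ and $1+c_s\le\frac87(1+c_j)$. So $d_j^{-1/2}$ receives total weight at least $7/64$.
\end{proof}

The next lemma is the trimming inequality mentioned in the introduction. It lowers the masses of all quadrants by a fixed amount on the square root scale, which is the scale of Poisson fluctuations. To remove mass $z$ from a row or column, starting at one end, means to reduce its entries in that order until mass $z$ has been removed or nothing is left.

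\begin{Lemma}
\label{Lem:Trim}
Suppose that $0\le a_{jk}\le\gamma_j\gamma_k$ with $\gamma_1,\ldots,\gamma_n>0$, and let $\tau>0$. There exists a matrix $p$ with $0\le p\le a$ and $|a-p|\le4\tau\sum_j\gamma_j$ such that
\[
	\sqrt{p(V)}\ \le\ \bigl(\sqrt{a(V)}-\tau\bigr)^+\qquad\text{for all quadrants}\ V.
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Remove mass $\tau\gamma_j$ from each row $j$ of $a$, starting at $k=n$, and call the result $a'$. Then remove mass $\tau\gamma_k$ from each column $k$ of $a'$, starting at $j=1$, and call the result $a''$.

Let $V=\NW(s,t)$ with $a''(V)>0$. Let $R$ be the set of rows in which $a'$ has positive mass within $V$, and let $R'$ be the set of columns in which $a''$ has positive mass within $V$. From these rows and columns the full amount has been removed, and all of it was located in $V$. With $x:=\sum_{j\in R}\gamma_j$ and $y:=\sum_{k\in R'}\gamma_k$, this implies that
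\[
	a(V)\ \ge\ a''(V)+\tau(x+y)
	\quad\text{and}\quad
	a''(V)+\tau y\ \le\ a'(R\times R')\ \le\ xy .
\]
By the second inequality, $(x-\tau)+y\ge2\sqrt{(x-\tau)y}\ge2\sqrt{a''(V)}$. Inserting this into the first one gives $a(V)\ge\bigl(\sqrt{a''(V)}+\tau\bigr)^2$.

To handle the quadrants $\SE(s,t)$, apply the same two steps to $a''$, starting at the opposite ends. The result is $p$.
\end{proof}

To localize, we restrict $w\in\DD_n$ to an integer interval $J=(s,s']$. Matrices on $J\times J$ are extended by zeros or regarded as matrices of size $\#J$, as appropriate. Define $w_J$ on $J\times J$ by
\begin{equation}
\label{eq:wJ}
	s+H_{w_J}(u,t) := \max\{H_w(u,t),\,s,\,u+t-s'\},\qquad s\le u,t\le s' .
\end{equation}
If a supermodular function is isotonic in both arguments, or antitonic in both, then its maximum with a constant is supermodular. Applying this first to $H_w$ and then to $\max\{H_w(u,t),s\}-u-t$ shows that $w_J\ge0$. The boundary values in \eqref{eq:wJ} show that $w_J$ is doubly stochastic. If $w$ is a permutation, then so is $w_J$; this case is the parabolic map of \citet{BFL}.

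By definition, $(w_J)_{J'}=w_{J'}$ for $J'\subset J$. The crossing number of $w_J$ at $u\in J$ equals $\min\{c_u(w),u-s,s'-u\}$, whence
\begin{equation}
\label{eq:GammaJ}
	\Gamma(w_J)\ \le\ \sum_{u\in J}(1+c_u(w))^{-1/2}+4\sqrt{\#J}.
\end{equation}

\begin{Lemma}
\label{Lem:Complete}
\textbf{(a)} \ Let $p\ge0$ be a matrix on $J\times J$ with row and column sums at most one such that $p(V)\le w(V)$ for all quadrants $V$. Then $p\le b$ for some $b\succeq w_J$. If $p$ has integer entries, $b$ may be chosen to be a permutation.\\[1ex]
\textbf{(b)} \ If intervals $J_i$ partition $\{1,\ldots,n\}$ and $b_i\succeq w_{J_i}$, then the block diagonal matrix $\bigoplus_ib_i$ satisfies $\bigoplus_ib_i\succeq w$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
A doubly stochastic matrix $b$ on $J\times J$ always satisfies $s+H_b(u,t)\ge\max\{s,u+t-s'\}$. So $b\succeq w_J$ if and only if $s+H_b(u,t)\ge H_w(u,t)$ for $s\le u,t\le s'$. The latter inequality is equivalent to $b(V)\le w(V)$, for either of the two quadrants $V$ at $(u,t)$.

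For part~(a), let $b-p$ be the comonotone coupling of the row deficits and the column deficits of $p$. It has integer entries if $p$ does. It vanishes on one of the two quadrants at $(u,t)$, and for that quadrant, $b(V)=p(V)\le w(V)$.

For part~(b), note that the distribution function of $\bigoplus_ib_i$ equals $s+H_{b_i}$ on $[s,s']^2$ if $J_i=(s,s']$. Outside these squares it equals the maximal value $\min(u,t)$.
\end{proof}

Now let $\{1,\ldots,n\}$ be cut into at most three intervals $J_i$ such that $c_s(w)\le g$ at the cut points $s$, where $1\le g\le n$. Any $a\succeq w$ has mass at most $4g$ outside the blocks $J_i\times J_i$. Deleting this mass and applying Lemma~\ref{Lem:Complete}\,(a) to each block, we obtain a matrix
\begin{equation}
\label{eq:cut}
	a^\circ=\bigoplus_ia_i\quad\text{with}\quad a_i\succeq w_{J_i}\quad\text{and}\quad|a-a^\circ|\le8g .
\end{equation}
It is a permutation if $a$ is one.

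\begin{Lemma}
\label{Lem:Cut}
In this setting, $q^\oplus:=\bigoplus_i\hat{w_{J_i}}$ satisfies
\[
	0\ \le\ S(\hat w)-S(q^\oplus)\ \le\ Kg\log(en)
	\quad\text{and}\quad
	|\hat w-q^\oplus|\ \le\ K\sqrt{ng\log(en)} .
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Take $a=\hat w$ in \eqref{eq:cut}. By \eqref{eq:Scont} and Lemmas~\ref{Lem:Dual} and~\ref{Lem:Complete}\,(b),
\[
	S(\hat w)-Kg\log(en)\ \le\ S(a^\circ)\ \le\ S(q^\oplus)\ \le\ S(\hat w).
\]
Applying \eqref{eq:Pinsker} to each block gives $|a^\circ-q^\oplus|\le K\sqrt{ng\log(en)}$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Comp}}

\citet{Br} proved that a $0$-$1$ matrix with row sums $r_j\ge1$ has permanent at most $\prod_j(r_j!)^{1/r_j}$. We need a well-known consequence, cf.\ \citet{So}: if $a$ is an $n\times n$ stochastic matrix with $a_{jk}\le1/r_j$ for integers $r_j\ge1$, then
\begin{equation}
\label{eq:Bregman}
	\log\per(a)\ \le\ -n+\sum_{j=1}^n\frac{\log(er_j)}{r_j}.
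\end{equation}
Indeed, row $j$ is a convex combination of vectors with $r_j$ entries equal to $1/r_j$ and all others zero, the permanent is linear in each row, and $r!\le er(r/e)^r$.

\begin{Lemma}
\label{Lem:Upper}
For any permutation $\pi$ and $f\in[-1,1]^{n\times n}$,
\[
	\log\sum_{\sigma\in\BB(\pi)}\exp\langle\sigma-\hat\pi,f\rangle\ \le\ S(\hat\pi)-n+K\,\Gamma(\pi)+\langle\hat\pi,f^2\rangle .
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Let $q:=\hat\pi$. By Lemma~\ref{Lem:Dual}, $\prod_jq_{j\sigma(j)}\ge e^{-S(q)}$ for $\sigma\in\BB(\pi)$. Hence
\[
	\sum_{\sigma\in\BB(\pi)}e^{\langle\sigma,f\rangle}\ \le\ e^{S(q)}\per(a)\prod_jz_j
	\quad\text{with}\quad z_j:=\sum_kq_{jk}e^{f_{jk}},\quad a_{jk}:=q_{jk}e^{f_{jk}}/z_j .
\]
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\sum_j\log z_j\le\langle q,f+f^2\rangle$. With $d_j$ as in Lemma~\ref{Lem:Spread}, $a_{jk}\le e^2/d_j$. So \eqref{eq:Bregman} applies with $r_j:=\max(1,\lfloor d_j/e^2\rfloor)$, and the sum in \eqref{eq:Bregman} is at most $K\sum_jd_j^{-1/2}\le K\,\Gamma(\pi)$.
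\end{proof}

The matching lower bound is the core of the argument.

\begin{Lemma}
\label{Lem:Lower}
For any permutation $\pi$ of $\{1,\ldots,n\}$,
\[
	\log\#\BB(\pi)\ \ge\ S(\hat\pi)-n-K\,\Gamma(\pi)\log^{3/2}(en).
\]
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Since $S(\hat\pi)\le n\log n$, we may assume that $n$ is large. Let $q:=\hat\pi$, let $d_j$ be as in Lemma~\ref{Lem:Spread}, and put
\[
	\tau:=4\sqrt{\log n},\qquad\gamma_j:=d_j^{-1/2},\qquad\delta_j:=\tau\sqrt{d_j}.
\]
Then $q_{jk}\le\gamma_j\gamma_k$. Call an index $j$ \emph{active} if $3\tau\gamma_j<1$. In that case $1\le\delta_j\le d_j/3$ and $d_j\le n-j$.

\emph{Step 1: Room for displacements.} Remove mass $3\tau\gamma_j$ from each row $j$ of $q$, starting at $k=n$. Then remove mass $3\tau\gamma_k$ from each column $k$, starting at $j=n$. Call the result $a$. Row $j$ and column $j$ of $a$ each have mass at most $(1-3\tau\gamma_j)^+$, so $a$ is supported by pairs of active indices.

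For $0\le t\le n$ let $t^-:=k_0-1$, where $k_0$ is the smallest active index with $k_0\le t<k_0+\delta_{k_0}$. If there is no such index, let $t^-:=t$. For $V=\NW(s,t)$ put $V^+:=\NW(s,t^-)$, and for $V=\SE(s,t)$ put $V^+:=\SE(s^-,t)$. By construction, for active $j$ and $k$,
\begin{equation}
\label{eq:move}
	\bigl([j,j+\delta_j]\times[k,k+\delta_k]\bigr)\cap V\ne\emptyset\quad\text{implies}\quad(j,k)\in V^+ .
\end{equation}
Moreover,
\begin{equation}
\label{eq:room}
	a(V^+)\ \le\ q(V).
\end{equation}
To verify this for $V=\NW(s,t)$, suppose that $t^-<t$. The interval $(t^-,t]$ contains at most $2\delta_{k_0}$ indices $k$, each with $d_k\ge d_{k_0}/2$. So row $j$ of $q$ has mass at most $2\sqrt2\,\tau\gamma_j\le3\tau\gamma_j$ in these columns, and
\[
	\sum_{k>t^-}a_{jk}\ \le\ \Bigl(\sum_{k>t^-}q_{jk}-3\tau\gamma_j\Bigr)^+\ \le\ \sum_{k>t}q_{jk}.
\]
For $V=\SE(s,t)$, argue in the same way with columns.

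\emph{Step 2: Room for fluctuations.} Let $p$ be obtained from $a$ by Lemma~\ref{Lem:Trim}. By Lemma~\ref{Lem:Spread},
\begin{equation}
\label{eq:loss}
	n-|p|\ =\ |q-p|\ \le\ 10\tau\sum_j\gamma_j\ \le\ K\tau\,\Gamma(\pi).
\end{equation}
Consider a Poisson process on $(0,n]^2$ with intensity $p_{jk}$ on the cell $(j-1,j]\times(k-1,k]$, and let $\xi_{jk}$ be its number of points in that cell. Let $E$ be the event that the following three conditions hold.
\begin{itemize}
\item[(E1)] $\xi(V)\le a(V)$ for all quadrants $V$.
\item[(E2)] For each active $j$ and $1\le r\le j$, the rows $j-r+1,\ldots,j$ contain at most $r+\delta_j$ points in total, and so do the columns with these indices.
\item[(E3)] $|\xi|\ge|p|-3\sqrt n$ and $\langle\xi,\log p\rangle\le-S(p)+9\sqrt n\log n$.
\end{itemize}
By Chernoff's bound, a Poisson variable with mean $\lambda$ exceeds $x\ge\lambda$ with probability at most $\exp\bigl(-(\sqrt x-\sqrt\lambda)^2\bigr)$. So each inequality in (E1) fails with probability at most $e^{-\tau^2}$. In (E2), the mean is at most $\lambda:=r-\tau r/\sqrt{d_j+r}$, and $x:=r+\delta_j$ satisfies $x\le d_j+r$ and $x-\lambda\ge\tau\sqrt{d_j+r}$. Hence $\sqrt x-\sqrt\lambda\ge\tau/2$, and each inequality in (E2) fails with probability at most $n^{-4}$. Altogether there are $O(n^2)$ such inequalities.

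The variances of $|\xi|$ and $\langle\xi,\log p\rangle$ are $|p|\le n$ and $\langle p,\log^2p\rangle\le8n\log^2n$. For the latter bound, treat entries above and below $n^{-2}$ separately. By Chebyshev's inequality, (E3) fails with probability at most $2/9$. Thus $\Pr(E)\ge1/2$ for large $n$.

\emph{Step 3: From points to a re-pairing.} Suppose that $E$ occurs. Number the points by increasing first coordinate, and let the $i$-th point lie in row $j_i$. Move it to row
\[
	j_i' := \max_{i'\le i}\,(j_{i'}+i-i').
\]
These indices are strictly increasing in $i$, and (E2) implies that $j_i\le j_i'\le j_i+\delta_{j_i}\le n$. Treat the second coordinates in the same way. This yields a $0$-$1$ matrix $\rho$ with at most one point in each row and column, and its points have the same rank permutation as the Poisson points. By \eqref{eq:move}, (E1) and \eqref{eq:room},
\[
	\rho(V)\ \le\ \xi(V^+)\ \le\ a(V^+)\ \le\ q(V)\ \le\ \pi(V)
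\]
for all quadrants $V$. By Lemma~\ref{Lem:Complete}\,(a) with $J=(0,n]$, there is a $\sigma\in\BB(\pi)$ with $\rho\le\sigma$.

\emph{Step 4: Counting.} Let $D:=n-|p|+3\sqrt n$, so that $D\le K\tau\,\Gamma(\pi)$. On $E$, the rank permutation of the Poisson points arises from some $\sigma\in\BB(\pi)$ by deleting at most $D$ points. So it can take at most $(n+1)^D\#\BB(\pi)$ values.

A configuration of $M$ points with a given rank permutation is determined by its ordered first coordinates and its ordered second coordinates. These range over a set of volume $(n^M/M!)^2\le e^{2n}$. The density of the process at such a configuration is $\exp(-|p|+\langle\xi,\log p\rangle)$. Hence (E3) implies that
\[
	1/2\ \le\ \Pr(E)\ \le\ (n+1)^D\,\#\BB(\pi)\,\exp\bigl(2n-|p|-S(p)+9\sqrt n\log n\bigr).
\]
The assertion follows from \eqref{eq:Scont} and \eqref{eq:loss}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Main}}]
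Lemma~\ref{Lem:Upper} with $f=0$ gives one half of part~(a). For the other half, we have to replace the factor $\log^{3/2}(en)$ in Lemma~\ref{Lem:Lower} with local logarithms. Write $c_u:=c_u(\pi)$ and $\psi(c):=(1+c)^{-1/2}\log^{3/2}(e+c)$. For an interval $J=(s,s']$ of length $m$ let
\[
	\Delta_J := S(\hat{\pi_J})-m-\log\#\BB(\pi_J)
	\quad\text{and}\quad
	\Psi_J := \sum_{u\in J}\psi(c_u).
\]
Call $J$ admissible if $\min(c_s,c_{s'})\le m$. Then $c_u\le2m$ on $J$. Since $\psi(c')\le K\psi(c)$ whenever $c\le c'$, we obtain
\begin{equation}
\label{eq:adm}
	\sqrt m\,\log^{3/2}(em)\ \le\ K\Psi_J .
\end{equation}
We show by induction on $m$ that all admissible intervals satisfy
\begin{equation}
\label{eq:ind}
	\Delta_J\ \le\ K_2\Psi_J-K_1\sqrt m
\end{equation}
with suitable universal constants $K_1,K_2>0$.

Suppose first that $c_u\le m^{1/12}$ for some $u\in[s+m^{1/3},s'-m^{1/3}]$. Cutting at $u$ yields two admissible intervals $J_1,J_2$ with lengths $m_1,m_2\ge m^{1/3}$. Lemmas~\ref{Lem:Complete}\,(b) and~\ref{Lem:Cut}, applied to $\pi_J$, give
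\[
	\Delta_J\ \le\ \Delta_{J_1}+\Delta_{J_2}+Km^{1/12}\log(em).
\]
Since $\sqrt{m_1}+\sqrt{m_2}-\sqrt m\ge m^{1/6}/2$, the induction hypothesis implies \eqref{eq:ind} if $K_1$ is large enough, regardless of $K_2$.

Suppose now that there is no such $u$; this includes the case $m=1$. Then $\log(em)\le K\log(e+c_u)$ for all but at most $3\sqrt m$ indices $u\in J$. By Lemma~\ref{Lem:Lower}, \eqref{eq:GammaJ} and \eqref{eq:adm},
\[
	\Delta_J\ \le\ K\Psi_J+K\sqrt m\log^{3/2}(em)\ \le\ K\Psi_J .
\]
Using \eqref{eq:adm} once more, we see that \eqref{eq:ind} holds if $K_2$ is large enough. This completes the induction, and $J=(0,n]$ yields part~(a).

Combining part~(a) and Lemma~\ref{Lem:Upper}, we find that for $\sigma$ uniformly distributed on $\BB(\pi)$,
\begin{equation}
\label{eq:mgf}
	\log\Ex\exp\langle\sigma-\hat\pi,f\rangle\ \le\ K\,\Gamma^*(\pi)+\langle\hat\pi,f^2\rangle
	\qquad\text{for all}\ f\in[-1,1]^{n\times n}.
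\end{equation}
By Jensen's inequality, the left-hand side is at least $\langle\bar\pi-\hat\pi,f\rangle$. The choice $f:=(\bar\pi-\hat\pi)/(2\bar\pi+2\hat\pi)$ with $0/0:=0$ leads to
\[
	\frac14\sum_{j,k}\frac{(\bar\pi_{jk}-\hat\pi_{jk})^2}{\bar\pi_{jk}+\hat\pi_{jk}}\ \le\ K\,\Gamma^*(\pi),
\]
and this implies part~(b). Part~(c) is trivial for $x>n$. Otherwise it follows from Markov's inequality and \eqref{eq:mgf} with $f=\pm\frac{x}{2n}1_A$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Sharp}}]
All quantities in question are multiplied by $r$ if $\pi$ is replaced with the direct sum of $r$ copies. So let $r=1$. Divide the rows and the columns into $2h$ intervals of length $h$. Let $w$ be the $2h\times2h$ table whose nonzero entries are
\begin{align*}
	&w_{\alpha,\alpha+h}=1,\quad w_{\alpha,\alpha+h-1}=h-1 &&\text{for}\ 1\le\alpha\le h,\\
	&w_{h+1,h}=1,\quad w_{h+1,2h}=h-1,\\
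	&w_{\alpha,2h+1-\alpha}=h &&\text{for}\ h+2\le\alpha\le2h .
\end{align*}
Let $\pi$ be the corresponding permutation with ties broken discordantly. Since $c_{n/2}(\pi)=n/2-h+1$, we have $c_s(\pi)\ge\min(s,n-s)-h$ for all $s$. This gives the bounds on $\Gamma(\pi)$ and $\Gamma^*(\pi)$.

A table $b\ge0$ with the same margins as $w$ satisfies $b\succeq w$ if and only if
\begin{equation}
\label{eq:ex}
	b_{\alpha\beta}=0\ \ \text{for}\ \beta>\alpha+h
	\qquad\text{and}\qquad
	b_{\alpha,\alpha+h}\le1\ \ \text{for}\ \alpha\le h .
\end{equation}
Indeed, for $\alpha\le h\le\beta$, the mass $w(\NW(\alpha,\beta))$ equals $0$ if $\beta\ge\alpha+h$, and $(\alpha+h-1-\beta)h+1$ otherwise. At all other points, $H_w$ has the smallest value compatible with the margins. By Lemma~\ref{Lem:Ties}, condition \eqref{eq:ex} for the block sums characterizes the matrices $a\succeq\pi$ within $\DD_n$.

Let $U$ be the union of the blocks with $\beta\le\alpha+h$, and let $\BB'$ be the set of permutations supported by $U$. A uniformly distributed $\sigma\in\BB'$ is obtained by choosing $\sigma(1),\sigma(2),\ldots$ successively and uniformly among the unused columns permitted by $U$. The number $n_j$ of choices in row $j$ is deterministic, with $n_j>h^2$ for $j\le h^2$ and $n_j\ge2$ for $j<n$. At the beginning of row interval $\alpha\le h$, there are $h(h+1)$ choices, including all $h$ columns of interval $\alpha+h$. Hence the numbers $Z_\alpha$ of points in the blocks $(\alpha,\alpha+h)$ are independent and hypergeometric with mean $h/(h+1)$. Their distribution tends to $\mathrm{Poisson}(1)$ as $h\to\infty$.

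The mean $q:=\Ex\sigma$ satisfies \eqref{eq:ex}, so $q\succeq\pi$. If $j(k)$ is the first row in which column $k$ is permitted, then $q_{jk}=n_j^{-1}\prod_{i=j(k)}^{j-1}(1-1/n_i)$ on $U$. This is a positive function of $j$ times a positive function of $k$. Consequently, $\langle a,\log q\rangle=-S(q)$ for all $a\in\DD_n$ supported by $U$. This has two implications. First, $S(a)\le S(q)$ for all such $a$, so $q=\hat\pi$. Second, $\per(q)=e^{-S(q)}\#\BB'$.

All entries of $q$ are at most $h^{-2}$. For the first $h^2$ rows this follows from $n_j>h^2$, and the last $h^2$ rows are identical. Hence \eqref{eq:Bregman} yields $\log\#\BB'\le S(q)-n+2\log(eh^2)$. Since $\#\BB(\pi)=\Pr(Z_1\le1)^h\,\#\BB'$,
\[
	\log\#\BB(\pi)+n+\hat L(\pi)\ \le\ -\bigl(1-\log2+o(1)\bigr)h .
\]
Finally, each of the $h$ blocks $(\alpha,\alpha+h)$ has mass $h/(h+1)\to1$ under $\hat\pi$ and mass $\Pr(Z_1=1\,|\,Z_1\le1)\to1/2$ under $\bar\pi$. Merging cells does not increase the Hellinger distance, so the sum in Theorem~\ref{Thm:Main}\,(b) is at least $\bigl((1-2^{-1/2})^2+o(1)\bigr)h$.
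\end{proof}

The remaining proofs use the following dichotomy. For $w\in\DD_n$, $1\le g\le n$ and a point $(u,t)$, one of two cases occurs.
\begin{itemize}
\item[(N)] Some $s$ with $\min(u,t)\le s\le\max(u,t)$ satisfies $c_s(w)\le g$. Then one of the quadrants at $(u,t)$ is contained in a quadrant at $(s,s)$, so $\min(u,t)-g\le H_a(u,t)\le\min(u,t)$ for all $a\succeq w$.
\item[(W)] There is an interval $J=(s,s']$ with $s<u,t<s'$ such that the crossing numbers of $w$ are at most $g$ at $s$ and $s'$ and larger than $g$ in between. Then $\Gamma(w_J)\le Kn/\sqrt g$ by \eqref{eq:GammaJ}.
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Shape}}]
Let $w=\pi$ and $g=n^{2/3}$, and fix $(u,t)$. In case~(N), $|H_\sigma-H_{\hat\pi}|(u,t)\le g$. In case~(W), cut at $s$ and $s'$, and let $\sigma^\circ$ and $q^\oplus$ be as in \eqref{eq:cut} and Lemma~\ref{Lem:Cut}. Then
\[
	|\sigma-\sigma^\circ|+|\hat\pi-q^\oplus|\ \le\ Kn^{5/6}\sqrt{\log(en)}.
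\]
The permutation $\sigma$ is determined by $\sigma^\circ$ and the at most $4g$ deleted points. So each value of $\sigma^\circ$ has at most $(n^2+1)^{4g}$ preimages. Moreover, $\#\BB(\pi)\ge\prod_i\#\BB(\pi_{J_i})$ by Lemma~\ref{Lem:Complete}\,(b). Hence the block of $\sigma^\circ$ on $J\times J$ equals any given element of $\BB(\pi_J)$ with probability at most $(n^2+1)^{4g}/\#\BB(\pi_J)$. Theorem~\ref{Thm:Main}\,(c), applied to $\pi_J$, now gives
\[
	\Pr\bigl(|H_{\sigma^\circ}-H_{q^\oplus}|(u,t)\ge x\bigr)\ \le\ 2\exp\bigl(Kn^{2/3}\log^{3/2}(en)-x^2/(4n)\bigr).
\]
Let $x$ be a sufficiently large multiple of $n^{5/6}\log(en)$, and sum over the $(n+1)^2$ points $(u,t)$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Lim}}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Proj}}]
We first show that for $w,w'\in\DD_n$ and $\epsilon\ge1/n$,
\begin{equation}
\label{eq:stab}
	\|C_w-C_{w'}\|_\infty\le\epsilon
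	\quad\text{implies}\quad
	\|C_{\hat w}-C_{\hat{w'}}\|_\infty\le K\epsilon^{1/6}\sqrt{\log(en)} .
\end{equation}
We may assume that $\epsilon\le1/8$. Let $g:=\epsilon^{1/3}n$, so the crossing numbers of $w$ and $w'$ differ by at most $\epsilon n\le g/4$. It suffices to bound $|H_{\hat w}-H_{\hat{w'}}|(u,t)$ by $K\sqrt{ng\log(en)}$ for each $(u,t)$. If case~(N) occurs for $w$, it occurs for $w'$ with $2g$ in place of $g$, and the difference is at most $2g$.

In case~(W), let $v:=w_J$ and $v':=w'_J$. Then $\Gamma(v),\Gamma(v')\le Kn/\sqrt g$, and $\|H_v-H_{v'}\|_\infty\le\epsilon n$ by \eqref{eq:wJ}. Apply Lemmas~\ref{Lem:Spread} and~\ref{Lem:Trim} to $\hat v$ with $\tau=\sqrt{\epsilon n}$. This yields a matrix $p\le\hat v$ such that $|\hat v-p|\le K\tau n/\sqrt g=Kg$ and
\[
	p(V)\ \le\ (\hat v(V)-\epsilon n)^+\ \le\ (v(V)-\epsilon n)^+\ \le\ v'(V)
\]
for all quadrants $V$. By Lemma~\ref{Lem:Complete}\,(a), there is a matrix $b\succeq v'$ with $|b-\hat v|\le Kg$. Hence, by \eqref{eq:Scont},
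\[
	S(\hat{v'})\ \ge\ S(b)\ \ge\ S(\hat v)-Kg\log(en).
\]
Exchanging the roles of $v$ and $v'$ shows that $S(\hat v)\ge S(\hat{v'})-Kg\log(en)$ as well. Thus $S(\hat{v'})-S(b)\le Kg\log(en)$, and \eqref{eq:Pinsker} implies that $|\hat v-\hat{v'}|\le K\sqrt{ng\log(en)}$. Applying Lemma~\ref{Lem:Cut} to $w$ and $w'$, with $2g$ in place of $g$, completes the proof of \eqref{eq:stab}.

For a copula $C$ let $w^n\in\DD_n$ be $n$ times its matrix of cell probabilities on the regular $n\times n$ grid. Then $\|C_{w^n}-C\|_\infty\le2/n$. Put $\Pi_nC:=C_{\hat{w^n}}$. By Lemma~\ref{Lem:Ties}\,(i), the copula $C_{\hat w}$ does not change if $C_w$ is represented on a finer grid. For $n\le m\le2n$, we may therefore apply \eqref{eq:stab} on the grid of size $nm$ with $\epsilon=4/n$ and obtain
\[
	\|\Pi_nC-\Pi_mC\|_\infty\ \le\ Kn^{-1/6}\sqrt{\log(en)} .
\]
Summing along $n,2n,4n,\ldots$ shows that this bound holds for all $m\ge n$. So the copula $\Pi C:=\lim_n\Pi_nC$ exists, $\|\Pi_nC-\Pi C\|_\infty$ obeys the same bound, and $\Pi C_w=C_{\hat w}$. Combining the bound with \eqref{eq:stab} for $n=\lceil1/\epsilon\rceil$ gives the asserted modulus of continuity. The map $\Pi$ is unique because the copulas $C_w$ are dense.

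Each $\Pi_nC$ has a TP2 density and satisfies $\Pi_nC\ge C_{w^n}$. Since probabilities of rectangles converge, $\Pi C$ is TP2 and $\Pi C\ge C$. If $C$ is TP2, then each $w^n$ is TP2 and equals its own fit, so $\Pi C=C$. Finally, let $C'\ge C$ have the discretization $a\in\DD_n$. Then $a\succeq w^n$, so Lemma~\ref{Lem:Dual} and Jensen's inequality give
\[
	I(\Pi_nC)\ =\ \log n-S(\hat{w^n})/n\ \le\ \log n-S(a)/n\ \le\ I(C').
\]
Lower semicontinuity of relative entropy yields $I(\Pi C)\le I(C')$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{Cor:Lim}}]
By Theorem~\ref{Thm:Shape} and the Borel--Cantelli lemma, $\|C_{\sigma_n}-\Pi C_{\pi_n}\|_\infty\to0$ almost surely, for any sequence $(\pi_n)_n$. So every limit shape is TP2, and continuity of $\Pi$ gives the convergence in part~(a).

In the setting of part~(b), the rank permutation $\pi_n$ satisfies $\|C_{\pi_n}-C\|_\infty=O(\sqrt{\log n/n})$ almost surely. This follows from the corresponding standard bound for empirical distribution functions and Lipschitz continuity of copulas. In particular, every TP2 copula $C=\Pi C$ is a limit of permutations, which completes the proof of part~(a). With the empirical marginal distribution functions $F_n$ and $G_n$, we have $\hat H_n(x,y)=(\Pi C_{\pi_n})(F_n(x),G_n(y))$. Now part~(b) follows from Theorem~\ref{Thm:Proj}.
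\end{proof}


\end{document}
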